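# Exact Machine Unlearning Beyond Gibbs Algorithms: Sharp Conditions for $f$-Divergence and Wasserstein Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, necessary and sufficient conditions are obtained for exact unlearning from a regularized learning algorithm, when only the trained probability measure and the dataset to be unlearned are available. The regularizer is either an $f$-divergence, with $f$ differentiable and strictly convex, or the squared Wasserstein distance. The regularization factors before and after unlearning are arbitrary. A single variational method is shown to be exact whenever any method is, and the known unlearning theorem for Gibbs algorithms is a special case. For regularizers such as the $\chi^2$-divergence and the Wasserstein distance, training destroys part of the empirical risk function. Exact unlearning nevertheless remains possible, precisely when the new regularization factor does not exceed an explicit threshold. Above the threshold, for superlinear $f$ and bounded losses, the method certifies its own error, which is within a factor of two of the smallest achievable.

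## I. Introduction

A request to erase data also concerns the algorithms that were trained on it. *Exact unlearning* asks for an update whose outcome is distributed as the outcome of retraining on the remaining data [3], [4]. The task is especially demanding when the update cannot consult those remaining data.

Bermudez, Perlaza, and Esnaola [1, Theorem 1] solve this problem for Gibbs algorithms, which minimize the expected empirical risk with relative entropy regularization. Their method maximizes the risk on the data to be unlearned, regularized toward the trained measure. If training uses $n_0$ points and a factor $\lambda_0$, and $n_2$ points are retained, the result is the retrained algorithm with factor $\lambda_2=n_0\lambda_0/n_2$. A related identity for Bayesian posteriors appears in [5]. The subsequent work [2] adds renormalizations and log-linear combinations, which allow changing the regularization factor. These results concern Gibbs measures, whose densities determine the empirical risk up to a constant.

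Other regularizers are also of interest, notably $f$-divergences [6], [7] and the Wasserstein distance [8]. They raise two difficulties. First, relative entropy is the only $f$-divergence for which successive updates agree with a joint update [9], so the method of [1] does not transfer by substitution. Second, training may lose information. For instance, $\chi^2$-regularization assigns zero probability to poor models and keeps no record of their risks, although a deletion may make them competitive again.

This work determines when exact unlearning is possible for both families. Suppose that $n_1$ points with empirical risk $\mathsf L_1$ are to be unlearned, and let $Q$ be the reference measure. For the regularizer $\frac12\chi^2(\cdot\|Q)$ and nonconstant $\mathsf L_1$, the necessary and sufficient condition is
$$
n_2\lambda_2\le n_0\lambda_0-n_1\Big(\operatorname{ess\,sup}\mathsf L_1-\int \mathsf L_1\,\mathrm dQ\Big).
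$$
For $\frac12W_2^2(\cdot,Q)$, it is the convexity of $n_1\mathsf L_1(\theta)+\frac12(n_0\lambda_0-n_2\lambda_2)\|\theta\|^2$. A criterion is given for every differentiable strictly convex $f$ and every $Q$. Neither convexity nor boundedness of the retained risk is assumed.

Some ingredients come from earlier work. When $f'(0)=-\infty$, the argument is short, and is essentially the equivalence between mirror descent and follow-the-regularized-leader [10], run backwards. The convex-envelope step in the Wasserstein case is a form of Toland's duality [11]. The converses construct datasets that agree after training and disagree after a common deletion, an obstruction also used in [12]. The main contribution is the sharp characterization for regularizers that lose information.

Section II fixes the learning setting, and Section III describes the algorithms. Section IV states and proves the main result and two complements. Section V closes with remarks on scope.

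## II. Supervised Machine Learning

Let $\mathcal M\subseteq\mathbb R^d$ be a Borel set of models, $\mathcal Z$ a set of labeled patterns, and $\ell:\mathcal Z\times\mathcal M\to[0,+\infty)$ a Borel measurable loss function. The training dataset $\boldsymbol z_0=(\boldsymbol z_1,\boldsymbol z_2)$ has $n_0=n_1+n_2$ points. The dataset $\boldsymbol z_1$ is to be unlearned and $\boldsymbol z_2$ is to be retained. For $k\in\{0,1,2\}$, the cumulative and empirical risks are
$$
F_k(\theta)\triangleq\sum_{i=1}^{n_k}\ell(z_{k,i},\theta),\qquad \mathsf L_k\triangleq F_k/n_k .
$$
Training and retraining use regularization factors $\lambda_0>0$ and $\lambda_2>0$. Define
$$
\tau_0\triangleq n_0\lambda_0,\qquad \tau_2\triangleq n_2\lambda_2,\qquad \tau_1\triangleq\tau_0-\tau_2 .
$$
Thus $F_0=F_1+F_2$ and $\tau_0=\tau_1+\tau_2$. The number $\tau_1$ may have either sign, and the scaling in [1] is $\tau_1=0$.

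The Borel probability measures on $\mathcal M$ form the set $\triangle(\mathcal M)$, and $\langle F,P\rangle\triangleq\int F\,\mathrm dP$. A reference measure $Q\in\triangle(\mathcal M)$ is fixed. A *density* is a function $u\ge0$ with $\int u\,\mathrm dQ=1$. The convex conjugate of a function $H$ is denoted by $H^*$.

## III. Regularized Algorithms

Given a regularizer $\Omega:\triangle(\mathcal M)\to[0,+\infty]$, a real Borel function $F$ that is bounded below, and $\tau>0$, consider
$$
\min_{P\in\triangle(\mathcal M)}\ \langle F,P\rangle+\tau\,\Omega(P). \tag{1}
$$
A *solution* is a minimizer at which the objective is finite. Adding a constant to $F$ does not change the solutions. For $k\in\{0,2\}$, the solution for $(F_k,\tau_k)$ is denoted by $P_k$. Hence $P_0$ represents the trained algorithm and $P_2$ the retrained one.

### A. Regularization by $f$-Divergences

Let $f:(0,+\infty)\to\mathbb R$ be differentiable and strictly convex, with $f(1)=0$. Values at $0$ and $\infty$ are understood as limits. Set $\Omega(P)=\int f(\mathrm dP/\mathrm dQ)\,\mathrm dQ$ if $P\ll Q$, and $\Omega(P)=+\infty$ otherwise. In this setting, relations between functions hold $Q$-almost everywhere.

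The function $f$ is called *steep* if $f'(0)=-\infty$, and *sparse* otherwise. Let $g\triangleq f'$ in the steep case and $g\triangleq f'-f'(0)$ in the sparse case. Let $\psi$ be the inverse of $g$, extended by $0$ to the left of the range of $g$ and by $+\infty$ to its right. The function $\psi$ is continuous with values in $[0,+\infty]$, and strictly increasing where it is positive and finite.

The following characterization is standard; see [6], [7] for related statements.

**Lemma 1.** *A measure with density $u$ and finite objective solves (1) if and only if*
$$
u=\psi\big((c-F)/\tau\big)\quad\text{for some }c\in\mathbb R. \tag{2}
$$
*The solution and the constant $c$ are unique. If $f$ is sparse, every density of the form (2) has finite objective. If in addition $f'(\infty)=+\infty$, a solution exists.*

*Proof.* Equation (2) says that, for some constant $c'$, the value $u(\theta)$ is the unique minimizer of $x\mapsto\tau f(x)+(F(\theta)-c')x$ on $[0,+\infty)$. Integration gives optimality and uniqueness. The constant is determined by $c=F+\tau g(u)$ on $\{u>0\}$. If $f$ is sparse, then $f(0)<+\infty$. A bounded density carried by a sublevel set of $F$ then has finite objective, and hence so does a density satisfying (2).

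Conversely, let $u$ be optimal, and set $A_j=\{1/j\le u\le j,\ F\le j\}$. Bounded mean-zero perturbations supported on $A_j$ show that $\tau f'(u)+F$ is constant on each $A_j$. It therefore equals a single constant $c'$ on $\{u>0\}$. Moving mass from $A_j$ to subsets of $\{u=0,\ F\le j\}$ shows that $\tau f'(0)+F\ge c'$ on $\{u=0\}$. These two relations are (2).

Finally, if $f$ is sparse and $f'(\infty)=+\infty$, the integral of the right side of (2) is continuous in $c$ and ranges from $0$ to $+\infty$. ∎

The density and the constant of $P_k$ are denoted by $u_k$ and $c_k$.

### B. Regularization by the Wasserstein Distance

In this setting, $\mathcal M=\mathbb R^d$, the measure $Q$ has a positive Lebesgue density and a finite second moment, and all risks are continuous. The regularizer is $\Omega(P)=\frac12W_2^2(P,Q)$, that is, the minimum of $\frac12\mathbb E\|\Theta-Y\|^2$ over all couplings of $\Theta\sim P$ and $Y\sim Q$.

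The next proof uses the following uniqueness theorem [13]: if the gradients of two convex functions push an absolutely continuous probability measure $Q$ to the same measure, then they agree $Q$-almost everywhere.

**Lemma 2.** *Let $H=F+\frac\tau2\|\cdot\|^2$ and $\varphi=(H/\tau)^*$. The unique solution to (1) is the law of $\nabla\varphi(Y)$, with $Y\sim Q$. For fixed $\tau$, two risks give the same solution if and only if the corresponding functions $H^*$ differ by a constant.*

*Proof.* For every coupling,
$$
\mathbb E\Big[F(\Theta)+\tfrac\tau2\|\Theta-Y\|^2\Big]\ge\mathbb E\Big[\min_\theta\big\{F(\theta)+\tfrac\tau2\|\theta-Y\|^2\big\}\Big].
$$
The inner minimum is attained, and the choice $\theta=0$ shows that its expectation is finite. Every inner minimizer is a subgradient at $Y$ of the finite convex function $\varphi$, and thus equals $\nabla\varphi(Y)$ almost surely. This proves the first claim.

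By [13] and the positivity of the density of $Q$, the solution determines $\nabla\varphi$ Lebesgue-almost everywhere. It thus determines $\varphi(y)=H^*(\tau y)/\tau$ up to a constant. The reverse implication is immediate. ∎

Write $H_k\triangleq F_k+\frac{\tau_k}2\|\cdot\|^2$ for $k\in\{0,1,2\}$, so that $H_0=H_1+H_2$. Write also $\varphi_0\triangleq(H_0/\tau_0)^*$.

### C. What the Trained Measure Retains

Define $\Omega'(P_0)\triangleq g(u_0)$ for $f$-divergences, and $\Omega'(P_0)\triangleq\frac12\|\cdot\|^2-\varphi_0^*$ for the Wasserstein distance. This function is determined by $P_0$ up to a constant. By Lemmas 1 and 2, the function $-\tau_0\Omega'(P_0)$ equals, up to a constant,
$$
\underline F_0\triangleq
\begin{cases}
F_0 & \text{in the steep case},\\
\min\{F_0,c_0\} & \text{in the sparse case},\\
H_0^{**}-\frac{\tau_0}2\|\cdot\|^2 & \text{in the Wasserstein case}.
\end{cases} \tag{3}
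$$
The function $\underline F_0$ is bounded below and satisfies $\underline F_0\le F_0$. The difference $F_0-\underline F_0$ is lost in training. For $\Omega(P)<+\infty$, the associated Bregman divergence is
$$
\mathsf B(P\|P_0)\triangleq\Omega(P)-\Omega(P_0)-\langle\Omega'(P_0),P-P_0\rangle .
$$
For $f(x)=x\log x$, this is the relative entropy of $P$ with respect to $P_0$.

## IV. Main Result

Fix $\Omega$, $F_1$, $n_1$, $n_2$, $\lambda_0$, and $\lambda_2$. A retained risk $F_2$ is *admissible* if it is nonnegative and Borel (continuous in the Wasserstein case), and both $P_0$ and $P_2$ exist.

**Definition 1 (Exact unlearning).** A rule $\Phi:\triangle(\mathcal M)\to\triangle(\mathcal M)$, which may depend on all the fixed quantities, achieves exact unlearning if $\Phi(P_0)=P_2$ for every admissible $F_2$.

Such a rule works for every loss function that induces $F_1$, and for every retained dataset. Each converse below exhibits two admissible risks with the same $P_0$ and different $P_2$. Both risks arise under a single loss function, by letting each retained dataset consist of $n_2$ copies of one point. Hence the converses also apply to rules that know the loss function.

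The proposed method is the optimization problem
$$
\max_{P}\ \ \langle\mathsf L_1,P\rangle-\frac{n_0\lambda_0}{n_1}\,\mathsf B(P\|P_0)+\frac{n_0\lambda_0-n_2\lambda_2}{n_1}\,\Omega(P), \tag{4}
$$
over all $P$ with $\Omega(P)+\langle\mathsf L_1,P\rangle<+\infty$. The retained dataset enters (4) only through $P_0$.

For sparse $f$, define
$$
\Gamma\triangleq\sup_{(u,s)}\int\psi\Big(\frac{\tau_2\,g(u)+s-F_1}{\tau_0}\Big)\mathrm dQ. \tag{5}
$$
The supremum is over densities $u$ and reals $s$ such that $Q(u=0,\ F_1\ge s)>0$, and $\Gamma=0$ if there is no such pair. This number does not depend on the retained risk.

**Theorem 1.** *A rule achieving exact unlearning exists*

1. *always, if $f$ is steep;*
2. *if and only if $\Gamma\le1$, if $f$ is sparse;*
3. *if and only if $H_1=n_1\mathsf L_1+\frac12(n_0\lambda_0-n_2\lambda_2)\|\cdot\|^2$ is convex, in the Wasserstein case.*

*Whenever such a rule exists, the following holds for every admissible $F_2$. For $f$-divergences,*
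$$
\frac{\mathrm dP_2}{\mathrm dQ}=\psi\Big(\frac{\tau_0\,g(u_0)+F_1-c}{\tau_2}\Big), \tag{6}
$$
*where $c$ is determined by normalization. In the Wasserstein case, $P_2$ is the law of*
$$
\operatorname*{arg\,min}_{\theta}\ \big\{\tau_0\varphi_0^*(\theta)-H_1(\theta)-\tau_2\,\theta^{\mathsf T}Y\big\},\qquad Y\sim Q. \tag{7}
$$
*In all cases, if $\langle\mathsf L_1,P_2\rangle<+\infty$, then $P_2$ is the unique solution to (4).*

*Proof.* See Section IV-A. ∎

For $f(x)=x\log x$ and $\tau_1=0$, the objective in (4) is that of [1], and (6) reads $\mathrm dP_2/\mathrm dP_0\propto\exp(F_1/\tau_0)$. This is [1, Theorem 1]. Part 1 also covers reverse relative entropy and the Jeffreys, Jensen–Shannon, and squared Hellinger divergences.

By Part 3, a convex $\mathsf L_1$ can be unlearned at the scaling of [1], however nonconvex the retained risk is. The choice $\lambda_2=\lambda_0$ is possible exactly when $\mathsf L_1+\frac{\lambda_0}2\|\cdot\|^2$ is convex.

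The condition in Part 2 takes a closed form for the usual sparse divergences. Let $D\triangleq\operatorname{ess\,sup}_QF_1-F_1$ and
$$
N\triangleq\inf\Big\{t>0:\int\psi(D/t)\,\mathrm dQ\le1\Big\},
$$
with $D\equiv+\infty$ and $N=+\infty$ if $F_1$ is not essentially bounded.

**Theorem 2.** *Let $f$ be sparse.*

1. *If $f'$ is concave, exact unlearning is possible whenever*
$$
n_2\lambda_2\le n_0\lambda_0-N. \tag{8}
$$
2. *If $F_1$ is not $Q$-almost everywhere constant, then (8) is necessary. If, moreover, $f'(\infty)=+\infty$, $F_1$ is continuous, and $\operatorname{supp}Q$ is connected, then (8) remains necessary when $F_2$ is restricted to nondecreasing convex Lipschitz functions of $F_1$.*
3. *Let $f(x)=(x^\alpha-1)/\alpha$ with $\alpha>2$, and let $r=1/(\alpha-1)$. If $Q$ is atomless and $F_1$ is not $Q$-almost everywhere constant, exact unlearning is possible if and only if*
$$
(n_2\lambda_2)^r+N^r\le(n_0\lambda_0)^r .
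$$

*Proof.* See Section IV-B. ∎

For $f(x)=(x^\alpha-1)/\alpha$ with any $\alpha>1$, it holds that $N=(\int D^r\mathrm dQ)^{1/r}$. Condition (8) is thus the exact threshold for $1<\alpha\le2$, and $\alpha=2$ gives the inequality in Section I. Under the additional assumptions of Part 2, restricting attention to convex or Lipschitz losses does not relax it.

As an illustration, take two models, uniform $Q$, $\alpha=2$, $\tau_0=1$, $F_1=(0,\frac12)$, and $F_2=(0,x)$. Training discards the second model when $x\ge\frac32$, and the value of $x$ is then lost. Retraining discards it when $x\ge2\tau_2$. The lost value is never needed precisely when $\tau_2\le\frac34$, which is (8).

Theorem 2 also determines how many points can be deleted. Let $f'$ be concave and $\ell\le\ell_{\max}$. Then $N\le n_1\ell_{\max}/g(1)$, so every request with
$$
n_1<n_0\lambda_0\,\frac{f'(1)-f'(0)}{\ell_{\max}} \tag{9}
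$$
can be served exactly for some $\lambda_2>0$. For atomless $Q$, the bound on $N$ is approached by $\mathsf L_1=\ell_{\max}\mathbf 1_E$ as $Q(E)\downarrow0$. Hence, if $n_1$ exceeds the right side of (9), some request with $\mathsf L_1\le\ell_{\max}$ admits no rule satisfying Definition 1, for any $\lambda_2>0$.

### A. Proof of Theorem 1

Let $\underline F_2\triangleq\underline F_0-F_1$, which is determined up to a constant by $P_0$ and $F_1$. By (3), the objective in (4), multiplied by $n_1$, equals
$$
\text{constant}-\langle\underline F_2,P\rangle-\tau_2\,\Omega(P). \tag{10}
$$
For sufficiency, it is therefore enough to prove the following claim.

> **(S)** The function $\underline F_2$ is bounded below, and $P_2$ solves (1) for $(\underline F_2,\tau_2)$.

Indeed, given (S), Lemmas 1 and 2 yield (6) and (7), which define an exact rule. The statement about (4) follows from (10).

**Steep case.** Here $\underline F_2=F_2$, so (S) holds.

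**Sparse case, sufficiency.** Assume $\Gamma\le1$, and let $S\triangleq\{u_0>0\}=\{F_0<c_0\}$. The key step is to show that
$$
F_1\le c_0-c_2\quad\text{on }S^{\mathsf c}. \tag{11}
$$
If (11) fails, there is an $s>c_0-c_2$ with $Q(S^{\mathsf c}\cap\{F_1\ge s\})>0$. The density
$$
u=u_2\mathbf 1_S+P_2(S^{\mathsf c})\,u_0
$$
vanishes on $S^{\mathsf c}$, so the pair $(u,s)$ is allowed in (5). On $S$, it holds that $\tau_2g(u)\ge\tau_2g(u_2)\ge c_2-F_2$. Hence, on $S$,
$$
\tau_2g(u)+s-F_1\ \ge\ c_2+s-F_0\ >\ c_0-F_0\ >\ 0 .
$$
The integrand in (5) thus strictly exceeds $u_0$ on $S$. This gives $\Gamma>1$, a contradiction, and proves (11).

On $S$, the functions $\underline F_2$ and $F_2$ agree. On $S^{\mathsf c}$, inequality (11) gives $F_2\ge\underline F_2=c_0-F_1\ge c_2$. Therefore $\underline F_2$ is bounded below, and $u_2=\psi((c_2-\underline F_2)/\tau_2)$ on both sets. Lemma 1 yields (S).

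**Sparse case, necessity.** Let $(u,s)$ be an allowed pair whose integral in (5) exceeds one, and let $A\triangleq\{u=0,\ F_1\ge s\}$. Normalized truncations of $u$ have the same zero set and converge pointwise to $u$. By Fatou's lemma, $u$ may thus be assumed bounded. By monotone convergence, every sufficiently small $\delta>0$ satisfies
$$
\int\psi\Big(\frac{\tau_2g(u)+s-2\delta-F_1}{\tau_0}\Big)\mathrm dQ>1. \tag{12}
$$
Fix such a $\delta$ with, in addition, $\delta<\tau_2g(1)$ and $\tau_2g(\sup u)+2\delta<\tau_2g(\infty)$. Define
$$
F_2\triangleq\delta\Big\lceil\frac{F_1-\tau_2g(u)}{\delta}\Big\rceil-F_1,\qquad F_2'\triangleq F_2-\delta\mathbf 1_A .
$$
Then
$$
-\tau_2g(u)\le F_2<-\tau_2g(u)+\delta. \tag{13}
$$
Both functions are bounded. Adding a common constant, which is omitted, makes them nonnegative.

*The trained measures exist and agree.* Let $I_0(c)=\int\psi((c-F_0)/\tau_0)\,\mathrm dQ$. The function $F_0=F_1+F_2$ is bounded below and takes values in $\delta\mathbb Z$. It therefore attains its essential infimum $m$ on a set of positive measure. Consequently, $I_0$ increases continuously from $0$ to $+\infty$ on $[m,m+\tau_0g(\infty))$, and $I_0(c_0)=1$ for some $c_0$.

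By (12) and (13), $I_0(s-\delta)>1$, so $c_0<s-\delta$. On $A$,
$$
F_1+F_2\ \ge\ F_1+F_2'\ \ge\ s-\delta\ >\ c_0 .
$$
Off $A$, the two risks coincide. By Lemma 1, they give the same $P_0$.

*The retrained measures exist and differ.* Let $I_2(c)=\int\psi((c-F_2)/\tau_2)\,\mathrm dQ$, and define $\tilde I_2$ in the same way from $F_2'$. For $c\le\delta$, both integrands are bounded, by (13) and the choice of $\delta$. Both integrals are thus continuous there, and they vanish for very negative $c$. Moreover, (13) gives
$$
I_2(0)\le1\le I_2(\delta)\le\tilde I_2(\delta).
$$
Hence both retrained measures exist, and $c_2\ge0$.

Suppose that they are equal. The set $\{u\ge1\}$ has positive measure and is disjoint from $A$. On this set, $c_2-F_2>\tau_2g(1)-\delta>0$, so the common density is positive and the two normalizing constants must agree. On $A$, however, $F_2'<0$, and so
$$
c_2-F_2'>\max\{0,\ c_2-F_2\}.
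$$
The two densities therefore differ on $A$, which has positive measure. This is a contradiction.

**Wasserstein case, sufficiency.** If $H_1$ is convex, then $H_2^{**}+H_1$ is a finite convex minorant of $H_0$. Thus $H_2^{**}+H_1\le H_0^{**}\le H_0$, that is,
$$
H_2^{**}\ \le\ H_0^{**}-H_1\ \le\ H_2. \tag{14}
$$
The middle term is the continuous function $\underline F_2+\frac{\tau_2}2\|\cdot\|^2$. Since $\frac{\tau_2}2\|\cdot\|^2$ is a convex minorant of $H_2$, it is at most $H_2^{**}$, and hence $\underline F_2\ge0$. The outer terms in (14) have the same conjugate, so the middle term has conjugate $H_2^*$ as well. Lemma 2 yields (S).

**Wasserstein case, necessity.** Suppose that the continuous function $H_1$ is not convex. Then there are points $a$ and $b$, with midpoint $\bar\theta$, such that $H_1(\bar\theta)>\frac12(H_1(a)+H_1(b))$. Choose $R>\max\{\|a\|,\|b\|\}$ and set
$$
F_2(\theta)\triangleq\tfrac{\tau_2}2\big(R^2-\|\theta\|^2\big)_+ .
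$$
The function $H_2$ equals its minimum value throughout the ball of radius $R$. Hence $H_0$ violates the same midpoint inequality as $H_1$, and $H_0^{**}(\bar\theta)<H_0(\bar\theta)$. Let
$$
h\triangleq\min\{F_2,\ H_0-H_0^{**}\},\qquad F_2'\triangleq F_2-h .
$$
The function $h$ is continuous and nonnegative, vanishes outside the ball, and is positive at $\bar\theta$. Both $F_2$ and $F_2'$ are admissible. Since $H_0^{**}\le H_0-h\le H_0$, the functions $H_0$ and $H_0-h$ have the same conjugate, so the trained measures agree.

On the other hand, $(H_2-h)^*(0)\ge H_2^*(0)+h(\bar\theta)>H_2^*(0)$. For large $\|y\|$, both $(H_2-h)^*(y)$ and $H_2^*(y)$ equal $\|y\|^2/(2\tau_2)$, because points of the ball contribute at most $R\|y\|$ to either supremum. The two conjugates therefore do not differ by a constant. By Lemma 2, the retrained measures differ. ∎

### B. Proof of Theorem 2

**Part 1.** Assume $\tau_1\ge N$. Every pair allowed in (5) satisfies $s-F_1\le D$. If $\tau_1=0$, then $N=0$, so $D=0$ and the integrand in (5) is at most $u$.

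If $\tau_1>0$, monotone convergence gives $\int\psi(D/\tau_1)\,\mathrm dQ\le1$. Concavity of $f'$ makes $\psi$ convex, and thus
$$
\psi\Big(\frac{\tau_2g(u)+D}{\tau_0}\Big)\le\frac{\tau_2}{\tau_0}\,u+\frac{\tau_1}{\tau_0}\,\psi\Big(\frac D{\tau_1}\Big).
$$
In both cases, integration yields $\Gamma\le1$.

**Part 2.** Assume $\tau_1<N$. Since $F_1$ is not constant, $N>0$. Choose $t$ with $\max\{\tau_1,0\}<t<N$, so that $\int\psi(D/t)\,\mathrm dQ>1$. By monotone convergence, there are $s<\operatorname{ess\,sup}F_1$ and $j<+\infty$ such that
$$
w\triangleq\min\{\psi((s-F_1)/t),\ j\}
$$
has integral greater than one.

Let $u=w/\int w\,\mathrm dQ$. This density vanishes on $\{F_1\ge s\}$, so $(u,s)$ is allowed in (5). Where $u>0$, it holds that $u<\psi((s-F_1)/t)$, and hence $s-F_1>t\,g(u)$. On that set,
$$
\tau_2g(u)+s-F_1>(\tau_2+t)\,g(u)>\tau_0\,g(u).
$$
Thus $\Gamma>1$, and Theorem 1 applies.

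For the restricted class, take $F_2=(\tau_2/t)F_1$ and let $t_0=t\tau_0/(t+\tau_2)<t$. By Lemma 1,
$$
u_0=\psi\big((s_0-F_1)/t_0\big),\qquad u_2=\psi\big((s_2-F_1)/t\big)
$$
for some reals $s_0$ and $s_2$. Normalization, together with $t_0<t<N$, implies
$$
\operatorname{ess\,inf}F_1<s_0<s_2<\operatorname{ess\,sup}F_1 .
$$
By continuity and connectedness, $Q(s_0<F_1<s_2)>0$.

The risk $F_2'=F_2+(F_1-s_0)_+$ exceeds $F_2$ only where $u_0=0$, so it gives the same $P_0$. If it also gave the same $P_2$, comparison on $\{F_1<s_0\}$ would force equal normalizing constants. The densities would then differ on $\{s_0<F_1<s_2\}$, a contradiction.

**Part 3.** Here $\psi(v)=v_+^r$ with $r<1$, and $g(u)^r=u$. Subadditivity of $v\mapsto v^r$ gives $\tau_0^r\,\Gamma\le\tau_2^r+N^r$.

For the reverse inequality, fix $s$ strictly between the essential infimum and supremum of $F_1$. Take $u=\mathbf 1_E/Q(E)$, where $E\subseteq\{F_1<s\}$ has positive measure. This pair is allowed, and
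$$
\tau_0^r\,\Gamma\ge\tau_2^r+\int_{E^{\mathsf c}}(s-F_1)_+^r\,\mathrm dQ .
$$
Let $Q(E)\downarrow0$, which is possible because $Q$ is atomless, and then let $s\uparrow\operatorname{ess\,sup}F_1$. This gives $\tau_0^r\,\Gamma=\tau_2^r+N^r$, and Theorem 1 completes the proof. ∎

### C. Unlearning Above the Threshold

When $\Gamma>1$, the method in (4) is still useful. The mass that it places on models discarded in training is exactly its worst-case error. Let $\mathrm{TV}(P,P')\triangleq\sup_E|P(E)-P'(E)|$.

**Theorem 3.** *Let $f$ be sparse with $f'(\infty)=+\infty$, and let $F_1$ be bounded. Fix any trained measure $P_0$. Then (4) has a unique solution $\bar P$. With $\varepsilon\triangleq\bar P(u_0=0)$,*
$$
\max_{F_2}\mathrm{TV}(\bar P,P_2)=\varepsilon,\qquad \inf_{P\in\triangle(\mathcal M)}\ \sup_{F_2}\mathrm{TV}(P,P_2)\ge\frac\varepsilon2, \tag{15}
$$
*where $F_2$ ranges over the admissible risks that produce $P_0$. In particular, $P_0$ and $F_1$ determine $P_2$ if and only if $\bar P\ll P_0$.*

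*If $f(x)=(x^2-1)/2$, $0\le F_1\le b$, and $0\le\tau_1<b$, then*
$$
\varepsilon\le\frac{(b-\tau_1)^2}{4b\,\tau_2}. \tag{16}
$$
*For atomless $Q$, some $F_1$ and $P_0$ attain (16) whenever its right side is at most one.*

*Proof.* The function $\underline F_2$ is bounded below. By (10) and Lemma 1, $\bar P$ exists, is unique, and has density $\bar u=\psi((\bar c-\underline F_2)/\tau_2)$ for some $\bar c$.

Since $\underline F_2\le F_2$, normalization forces $\bar c\le c_2$. On $S=\{u_0>0\}$, the two risks agree, and so $\bar u\le u_2$ there. Hence
$$
\mathrm{TV}(\bar P,P_2)=\int(\bar u-u_2)_+\,\mathrm dQ\le\bar P(S^{\mathsf c})=\varepsilon .
$$

For every $K\ge0$, the retained risk $\underline F_2+K\mathbf 1_{S^{\mathsf c}}$ is admissible after adding a constant, and it produces $P_0$. For $K=0$, its retrained measure is $\bar P$. Now let $\hat c$ solve $\int_S\psi((\hat c-\underline F_2)/\tau_2)\,\mathrm dQ=1$, and take $K$ so large that $\underline F_2+K\ge\hat c$. By Lemma 1, the retrained measure is then carried by $S$, so its distance from $\bar P$ is at least $\varepsilon$. This proves the equality in (15), and the triangle inequality gives the lower bound.

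In the quadratic case, $\bar u=(\tau_0u_0+F_1-c)_+/\tau_2$ for some $c$. Let $p=Q(S)$ and assume $\varepsilon>0$. Integration over $S^{\mathsf c}$ and over $S$ gives, respectively,
$$
\tau_2\varepsilon\le(1-p)(b-c),\qquad \tau_2\varepsilon\le pc-\tau_1 .
$$
Averaging these inequalities with weights $p$ and $1-p$ yields
$$
\tau_2\varepsilon\le(1-p)(pb-\tau_1)\le\frac{(b-\tau_1)^2}{4b}.
$$
For equality, choose $S$ with $p=(b+\tau_1)/(2b)$. Take $F_1=b\mathbf 1_{S^{\mathsf c}}$ and $F_2=K\mathbf 1_{S^{\mathsf c}}$ with $K$ large, so that $u_0=\mathbf 1_S/p$. If the right side of (16) is at most one, the constant $c=\tau_1+(1-p)b$ normalizes $\bar u$ and makes each inequality above an equality. ∎

At the scaling of [1], with $\mathsf L_1\le1$ and atomless $Q$, the minimax error for $\frac12\chi^2$-regularization thus lies between $n_1/(8n_0\lambda_0)$ and $n_1/(4n_0\lambda_0)$, provided $n_1\le4n_0\lambda_0$. Lowering $n_2\lambda_2$ by $n_1$, which is possible when $n_1<n_0\lambda_0$, removes this error entirely.

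### D. Arbitrary Regularizers Under the Gibbs Scaling

The need to leave the scaling $\tau_1=0$ is not specific to $f$-divergences. At that scaling, serving all small requests already requires the trained measure to determine the whole risk functional, up to a constant.

**Theorem 4.** *Let $\tau_2=\tau_0$ and $\eta>0$. Let $\Omega$ be any regularizer for which (1), with $\tau=\tau_0$, has a unique solution $P[F]$ for every bounded Borel $F$. Restrict Definition 1 to bounded retained risks. The following statements are equivalent.*

1. *Exact unlearning is possible for every Borel $F_1$ with $0\le F_1\le\eta$.*
2. *Whenever $P[F]=P[F']$, the map $P\mapsto\langle F'-F,P\rangle$ is constant on $\{\Omega<+\infty\}$.*

*Proof.* Under Statement 2, $P[F]=P[F']$ implies $P[F-F_1]=P[F'-F_1]$, because the two objectives differ by a constant. Hence $P_0$ determines $P_2$.

Conversely, assume Statement 1 and let $P[F]=P[F']$. Then $P[F-h]=P[F'-h]$ whenever $0\le h\le\eta$. Every bounded Borel function is a constant minus a finite sum of such functions $h$. By iteration, $P[F+w]=P[F'+w]$ for all bounded Borel $w$.

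Let $V=F'-F$. Taking $w=jV$ shows that $P[F+jV]=P[F]$ for every $j\in\mathbb Z$. For each $P$ with $\Omega(P)<+\infty$, optimality then implies that $j\langle V,P-P[F]\rangle$ is bounded below over $j\in\mathbb Z$. Therefore $\langle V,P\rangle=\langle V,P[F]\rangle$. ∎

## V. Conclusions and Final Remarks

In this work, exact unlearning from the trained measure and the deleted data has been characterized for $f$-divergence and Wasserstein regularization, at every pair of regularization factors. Problem (4) extends the Gibbs method of [1] and is exact throughout the feasible region. The Gibbs case is one in which the empirical risk can be recovered from the trained measure. Theorems 1 and 2 show that such recovery is not needed: up to a sharp threshold on the new regularization factor, whatever training discards is also irrelevant to retraining.

Two limitations should be noted. As in [1] and [2], the input and output of unlearning are probability measures, and no claim is made about the cost of representing or sampling them. Also, the converses are worst-case statements over retained risks. A particular loss, such as one with finitely many sufficient statistics, may allow exact unlearning beyond these thresholds. Nondifferentiable $f$ and other transport costs are left open.
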